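# Can a Spectrum Tell What a Dataset Covers? Facility Location, Matrix Spectral Functions, and Hamming Balls

Claude

*Autonomous unpublished manuscript*

| | subset $X$ | subset $Y$ |
|---|---|---|
| facility location value (one point is worth $1$) | at least $k-\frac12$ | at most $2k^{\varepsilon}$ |
| $j$-th eigenvalue, for every $j$ | $\lambda_j$ | at least $\lambda_j/2$ |

**Table 1.** One dataset, of size polynomial in $k$, contains such a pair for every choice of kernel. If the kernel is a function of the data points, the factor $1/2$ can be dropped and $X$ can be a random sample of $k$ points.

## Abstract

Bilmes, Bhatt and Das found that facility location predicts the value of training data better than each matrix spectral function they tested, and they proposed looking for a spectral function that does as well. We ask whether any matrix spectral function can imitate facility location when the kernel, too, may be chosen freely. The answer is no. For every $\varepsilon>0$ and all large $k$, we give a Gaussian-kernel facility location function on $k^{O(\varepsilon^{-4})}$ points with the following property. For every positive semidefinite matrix, some subset worth $O(k^\varepsilon)$ points has eigenvalues that dominate, within a factor of two, those of a subset worth almost $k$ points. Hence no concave matrix spectral function, submodular or not, approximates facility location within a subpolynomial factor. This remains true if each point is given $k$ feature vectors. We also show that $k^{\varepsilon}$ cannot be replaced by $k^{o(1)}$ on datasets of polynomial size. The main tool is a matrix version of the blowing-up lemma: if $m\times m$ positive semidefinite matrices are placed on the vertices of the $N$-cube, their sum over one Hamming ball of radius $O(\sqrt{N\log m})$ dominates almost all of them, up to a factor polynomial in $m$.

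## 1 Introduction, Background, and the Choice of Kernel

This paper compares two ways of appraising a subset $S$ of a dataset $V$ of $n$ points. The first is the facility location function
$$
g(S)=\sum_{j\in V}\max_{i\in S}s_{ij},\qquad s_{ij}\ge 0 .
$$
The second is a matrix spectral function $f(S)=\operatorname{tr}\phi(B_S)$, where $B_S$ is a principal submatrix of a positive semidefinite (PSD) matrix $B$. Bilmes, Bhatt and Das [1] place the log Vendi score [2], log-determinants and several new objectives in this class, building on the submodularity results of [3, 4]. In their experiments facility location is the best predictor of test accuracy. It also needs an $n\times n$ similarity matrix, so they propose searching for a better $\phi$.

Such a search has a second degree of freedom, the matrix $B$. Suppose that $B$ may be designed with full knowledge of $g$, with no limit on its rank or its entries. *Can $\operatorname{tr}\phi(B_S)$ then be made to track $g(S)$?* There are reasons to hope so. The matrix $B$ has as many parameters as a symmetric similarity matrix. Facility location ignores repeated points, but so does the rank, which is a limit of the functions $\operatorname{tr}B_S^\eta$. If $g$ counts the clusters that $S$ meets, a rank function reproduces it exactly.

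We show that in general it cannot be done. The obstruction lies in the eigenvalues themselves, before any $\phi$ is applied. Our dataset is a hypercube with repeated vertices. Under any embedding, a few points from one small Hamming ball carry nearly all of the relevant linear structure of the cube, yet these points have little facility location value.

The closest earlier work concerns approximating one class of set functions by another. Goemans et al. [5] approximate every monotone submodular function within $O(\sqrt n\log n)$ by the square root of a modular function, which is a matrix spectral function. Polynomial lower bounds against succinct classes follow from Balcan and Harvey [6]; see also [7]. Those bounds need target functions with no short approximate description, whereas facility location functions are coverage functions and do have one [8]. For coverage targets, Dobzinski et al. [9] proved a lower bound of $\Omega(\log n/\log\log n)$ against a different class, the gross substitutes valuations. We know of no earlier lower bound for approximating facility location by spectral functions.

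Our main tool extends the blowing-up lemma [10]. Its proof combines two known ideas: deriving concentration from low-degree polynomials, as in Kuwahara et al. [11] and Anshu and Metger [12], and reweighting a family of vectors into isotropic position, as in Maronna [13] and Forster [14].

Section 2 states the separation. Section 3 gives the matrix blowing-up lemma and explains how it is used. Section 4 shows in what senses the separation is optimal, and Section 5 concludes. Appendix A states the published results that we use, Appendices B–D contain all proofs, and Appendix E discusses limitations.

## 2 Matrix Spectral Functions Cannot Imitate Facility Location

An *embedding of width $w$* assigns to each $i\in V$ a real PSD matrix $A_i$ of rank at most $w$. The matrices have a common, arbitrary dimension. We write $A_S=\sum_{i\in S}A_i$ and list eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. For $\phi$ with $\phi(0)=0$, set
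$$
f(S)=\operatorname{tr}\phi(A_S).
$$
Width one is the setting of [1]: if $B$ is the Gram matrix of vectors $u_i$ and $A_i=u_iu_i^\top$, then $A_S$ and $B_S$ have the same nonzero eigenvalues. Width $w$ allows $w$ feature vectors per point.

The *distortion* of $f$ on a family of subsets is the least $D$ such that $g\le cf\le Dg$ on that family for some $c>0$.

### 2.1 The Dataset is a Hypercube

Fix a sufficiently large absolute constant $N_0$. Throughout Sections 2 and 3, $N$ and $k$ are integers with
$$
N_0\le N\le k\le e^{N/64}.
$$
Let $\Omega=\{-1,1\}^N$, with Hamming distance $d$, and put $M=2^N$ and $Q=M^4$. The dataset is $V=\Omega\times[Q]$, so $n=M^5$. The point $(x,c)$ is the $c$-th copy of the vertex $x$. Put
$$
a=4\sqrt{\frac{\ln k}{N}}\le\frac12,\qquad \beta=\ln\frac{1+a}{1-a}.
$$
The similarity between copies of $x$ and $y$ is the Gaussian kernel $\exp(-\beta\|x-y\|^2/4)=e^{-\beta d(x,y)}$. It is proportional to
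$$
P_x(y)=2^{-N}\prod_{l=1}^N(1+a\,x_ly_l),
$$
which is a probability distribution in $y$. We rescale $g$ so that every single point has value $1$. For $S\subseteq\Omega$ this gives
$$
g(S)=\sum_{y\in\Omega}\max_{x\in S}P_x(y),
$$
and a subset of $V$ has the same value as its set of vertices.

An embedding is *consistent* if all copies of a vertex receive the same matrix. Any embedding that is a function of the data point is consistent.

### 2.2 Every Embedding Reverses Some Pair

**Theorem 1 (Spectral Reversal).** There is an absolute constant $C$ such that the following holds with $\varepsilon=C(\ln k/N)^{1/4}$. For every embedding of $V$ of width $k$, there are $X,Y\subseteq V$ with $|X|=k\le|Y|$ such that
$$
g(X)\ge k-\tfrac12,\qquad g(Y)\le 2k^{\varepsilon},\qquad \lambda_j(A_X)\le 2\lambda_j(A_Y)\quad\text{for all }j .
$$
If the embedding is consistent, the factor $2$ in the last inequality can be replaced by $n^{-1/2}$. In that case a single $Y$ works, with probability at least $1-1/k$, for a set $X$ of $k$ independent uniform points. *(Proven in Appendix C.)*

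For a fixed target $\varepsilon$, take $N=\Theta(\varepsilon^{-4}\ln k)$. Then $n=k^{O(\varepsilon^{-4})}$, so the ratio $g(X)/g(Y)$ is polynomial in $n$. Taking $N=\lceil\ln^5k\rceil$ instead gives $g(Y)=O(1)$ on a dataset of quasipolynomial size.

For a consistent embedding, every score that is non-decreasing in each eigenvalue ranks $Y$ at least as high as $X$. For concave $\phi$, consistency is not needed, and it does not help to compare only sets of equal size.

**Corollary 2 (Polynomial Distortion).** Take any embedding of width $k$ and any concave $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. Then $f$ has distortion at least $k^{1-\varepsilon}/7$, already on two subsets of equal size. *(Proven in Appendix C.)*

This covers $\log(1+x/t)$, the powers $x^\eta$ with $0<\eta\le1$, and the normalized weakly submodular families of [1]. It also covers their monotone form of the log Vendi score, which uses $-x\log x$ on $[0,1/e]$; extend this function by a constant.

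The usual Vendi score is not monotone. For unit vectors, its order-$q$ version is the exponential of the Rényi entropy of the spectrum of $B_S/|S|$ [15]. One pair of subsets defeats all orders at once, including order $0$, which is unaffected by repetition.

**Corollary 3 (All Vendi Scores Prefer the Worse Set).** For every consistent embedding by unit vectors there are $X,Y\subseteq V$ with
$$
|X|=|Y|,\qquad g(X)\ge k-\tfrac12,\qquad g(Y)\le k^\varepsilon,
$$
such that the spectrum of $B_X$ majorizes that of $B_Y$. Thus $Y$ scores at least as high as $X$ under the Vendi score of every order $q\in[0,\infty]$ and under every concave $\phi$. *(Proven in Appendix C.)*

## 3 One Hamming Ball Dominates Almost Every Point

Write $\mathcal B(z,r)=\{x\in\Omega:d(x,z)\le r\}$. The next result does not involve facility location, and it holds for every $N\ge1$.

**Theorem 4 (Matrix Blowing-Up Lemma).** There is an absolute constant $C_1$ with the following property. Let $(H_y)_{y\in\Omega}$ be $m\times m$ PSD matrices, let $K\ge m$, and put $r=C_1\sqrt{N\ln(4K)}$. Then there are $z\in\Omega$ and $G\subseteq\Omega$ with $|G|\ge(1-m/K)|\Omega|$ such that
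$$
H_y\preceq 2K\sum_{x\in\mathcal B(z,r)}H_x\qquad\text{for every }y\in G .
$$
*(Proven in Appendix B.)*

Nothing is assumed about the norms of the matrices or about how they vary over the cube. For example, given any map from the cube to $\mathbb R^m$ with $m\geq2$, the vectors in one ball of radius $O(\sqrt{N\ln m})$ span 99% of all the vectors.

To recover the classical lemma, take two sets $S,S'$ of density greater than $2/K$ and put $H_y=\operatorname{diag}(1_{y\in S},1_{y\in S'})$. The ball must meet both sets, so they lie within distance $2r$ of each other.

Facility location treats balls very differently.

**Lemma 5 (Random Sets are Valuable, Small Subsets of Balls are Not).**

(a) With probability at least $1-k^{-6}$, $k$ independent uniform points of $\Omega$ are distinct and have value at least $k-\frac12$.

(b) If $r>0$, $T\subseteq\mathcal B(z,r)$ and $|T|\le k^2$, then $g(T)\le k^{18\sqrt{r/N}}$.

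*(Proven in Appendix C.)*

To combine these results, we first reduce the embedding to dimension polynomial in $k$. Theorem 4 then gives a ball of radius $O(\sqrt{N\ln k})$. From that ball we keep only $k^2$ points, which is enough to retain its leading eigenvalues up to a polynomial factor. This is where the two kinds of function differ: a subspace has a small basis, but many points may be needed to retain the facility location value of a ball.

**Proposition 6 (Domination Without Copies).** For every embedding $(A_x)_{x\in\Omega}$ of width $k$, there are $T,G\subseteq\Omega$ with
$$
1\le |T|\le k^2,\qquad g(T)\le k^\varepsilon,\qquad |G|\ge(1-k^{-3})M,
$$
such that every $X\subseteq G$ with $|X|\le k$ satisfies
$$
\lambda_j(A_X)\le M^{3/2}\lambda_j(A_T)\qquad\text{for all }j .
$$
Here $\varepsilon$ is as in Theorem 1. *(Proven in Appendix C.)*

The copies in $V$ serve only to absorb the factor $M^{3/2}$. For the rank, or for $\phi(x)=x^{1/N}$, that factor costs at most a constant, so the separation already holds on $\Omega$.

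## 4 The Separation is Essentially Optimal

A set of $k$ points is worth at most $k$, and a nonempty set is worth at least $1$. So the ratio in Theorem 1 is within $O(k^\varepsilon)$ of the largest possible. On datasets of polynomial size, some loss of this form is unavoidable.

**Theorem 7 (The Exponent Cannot Tend to Zero).** For every $b\ge1$ there is $\varepsilon_b>0$ such that the following holds for all large $k$. Let $g$ be any facility location function on $n\le k^b$ points, each of value $1$. Then there is a width-one embedding such that
$$
\operatorname{rank}A_Y<\operatorname{rank}A_X
$$
whenever $|X|=k$, $g(X)\ge k-\frac12$ and $g(Y)\le2k^{\varepsilon_b}$. *(Proven in Appendix D.)*

Three known constructions explain other features of Theorem 1.

**Proposition 8 (What Spectral Functions Can Do).** Let $g$ be any facility location function on $n\ge2$ points.

(a) Some width-one embedding with $\phi(x)=\sqrt x$ has distortion $O(\sqrt n\log n)$.

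(b) For every $p\ge1$, some width-$n$ embedding with $\phi(x)=x^{1/p}$ has distortion at most $n^{1/p}$.

(c) There is a random width-one embedding such that, with $\phi(x)=x^{1/\log_2n}$, each fixed $S$ and each $D\ge1$ satisfy
$$
\Pr\big[g(S)/D\le f(S)\le 2D\,g(S)\big]\ge1-2/D .
$$
*(Proven in Appendix D.)*

Part (a) is the theorem of [5]. Together with Corollary 2, it shows that the worst-case distortion is $n^{\Theta(1)}$. By (b) and Corollary 2, the width needed for constant distortion is also $n^{\Theta(1)}$.

Part (c) is Cohen's sketch [16] in spectral form. It shows that the reversed pair has to depend on the embedding: subsets chosen in advance can make a spectral function look accurate. This parallels the observation in [1] that the weakness of the Vendi score became visible only on optimized subsets.

## 5 Conclusions and Future Work

No choice of kernel and concave eigenvalue function reproduces facility location on all subsets, even approximately. The cause is that one small Hamming ball dominates almost all of any low-dimensional embedding of the cube.

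Two quantitative questions remain. The first is the exact exponent of $n$ in the worst-case distortion. The second is the least dataset size needed for a given $\varepsilon$. It would also be useful to find conditions on real data under which a spectral surrogate for facility location exists.

## A Background on the Tools

Besides textbook results, we use four facts. Here $\sigma_j$ denotes the $j$-th largest singular value.

**Fact A (Approximating AND [17, 18]).** There is an absolute constant $C_1$ such that, for every $N\ge1$ and $0<\eta\le\frac14$, some real polynomial $p$ of degree at most $C_1\sqrt{N\ln(1/\eta)}$ satisfies $p(0)=1$ and $|p(j)|\le\eta$ for $j=1,\dots,N$.

For $\eta<2^{-N}$, exact interpolation suffices.

**Fact B (Subspace embedding [19, Lemma 5.1]).** There is an absolute constant $C_0$ with the following property. Given $L\ge2$ vectors and an integer $h\ge1$, there is a linear map $R$ into $\mathbb R^m$, where $m=\lceil C_0h\ln L\rceil$, such that
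$$
\tfrac12\|v\|\le\|Rv\|\le\tfrac32\|v\|
$$
for every $v$ in the span of at most $h$ of the vectors.

This is the cited lemma for a Gaussian matrix, with a union bound over at most $L^h$ subspaces.

**Fact C (Column selection [20, Theorem 3.2]).** If $U$ has $L\ge h$ columns, then some $h$ of them form a matrix $U'$ with
$$
\sigma_j(U)^2\le(1+hL)\,\sigma_j(U')^2\qquad\text{for }j\le h .
$$

The rank-deficient case follows by continuity.

**Fact D (Rotfel'd's inequality; see [21, Chapter IV]).** If $\phi:\mathbb R_+\to\mathbb R_+$ is concave with $\phi(0)=0$, and $A,A'$ are PSD, then
$$
\operatorname{tr}\phi(A+A')\le\operatorname{tr}\phi(A)+\operatorname{tr}\phi(A').
$$

## B Proof that One Hamming Ball Dominates

**Proof of Theorem 4.** All expectations are uniform over $\Omega$.

*Step 1: normalize the matrices.* Fix $\delta>0$. For $\Sigma\succ0$ put
$$
\omega_y(\Sigma)=\frac{K}{\max\{K,\operatorname{tr}(\Sigma^{-1}H_y)\}}\in(0,1].
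$$
The continuous map $\Sigma\mapsto\delta I+\mathbb E_y\,\omega_y(\Sigma)H_y$ sends the compact convex set $\{\Sigma:\delta I\preceq\Sigma\preceq\delta I+\mathbb E_yH_y\}$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$. Write $\omega_y=\omega_y(\Sigma)$ and define
$$
F_y=\Sigma^{-1/2}(\delta I+\omega_yH_y)\Sigma^{-1/2},\qquad G=\{y:\operatorname{tr}(\Sigma^{-1}H_y)\le K\}.
$$
Each $F_y$ is PSD. Since $\Sigma\succeq\delta I$,
$$
\mathbb E_yF_y=I,\qquad \|F_y\|_F\le\operatorname{tr}F_y\le m+K\le2K. \tag{1}
$$
If $y\notin G$ then $\operatorname{tr}F_y\ge K$. As $\mathbb E_y\operatorname{tr}F_y=m$, Markov's inequality gives $|G|\ge(1-m/K)|\Omega|$. By the definition of $G$,
$$
H_y\preceq K\Sigma\qquad\text{for }y\in G. \tag{2}
$$

*Step 2: approximate the global average by a local operator.* Let $\Delta$ act on functions on $\Omega$ by
$$
(\Delta\psi)(z)=\frac12\sum_{y:\,d(y,z)=1}\big(\psi(z)-\psi(y)\big).
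$$
The characters $\prod_{l\in S}z_l$, for $S\subseteq[N]$, form an orthogonal eigenbasis with eigenvalues $|S|$.

Take $p$ from Fact A with $\eta=1/(4K)$, and set $W=p(\Delta)$. Let $J$ be the operator that replaces a function by its mean. Then $\|W-J\|\le\eta$ and $\|W\|=1$. In particular, every entry of $W$ is at most $1$. Since $\deg p\le r$, we also have $W_{zy}=0$ whenever $d(z,y)>r$.

*Step 3: find the ball.* For each $z$, let $\mu_z$ be the least eigenvalue of $\sum_{y\in\mathcal B(z,r)}F_y$, and let $v_z$ be a corresponding unit eigenvector. We let $W$ and $J$ act entrywise on the matrix-valued function $F$, so that $(JF)_z=I$. The numbers $v_z^\top F_yv_z$ are non-negative, so
$$
\mu_z=\sum_{y\in\mathcal B(z,r)}v_z^\top F_yv_z\ \ge\ \sum_yW_{zy}\,v_z^\top F_yv_z\ \ge\ 1-\big\|((W-J)F)_z\big\|_F .
$$
Average over $z$, and use Cauchy–Schwarz and (1):
$$
\mathbb E_z\mu_z\ge1-\eta\big(\mathbb E_y\|F_y\|_F^2\big)^{1/2}\ge1-2K\eta=\tfrac12 .
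$$
So some $z$ satisfies $\sum_{x\in\mathcal B(z,r)}F_x\succeq\frac12I$. Conjugating by $\Sigma^{1/2}$ and using $\omega_x\le1$ gives
$$
\Sigma\preceq2\delta|\Omega|\,I+2\sum_{x\in\mathcal B(z,r)}H_x . \tag{3}
$$

There are finitely many pairs $(z,G)$, so one pair occurs for a sequence of values $\delta\to0$. Combine (2) and (3) along that sequence and take the limit. ∎

## C Proofs that Matrix Spectral Functions Cannot Imitate Facility Location

**Proof of Lemma 5.** (a) By Hoeffding's inequality, two independent uniform points have distance less than $N/4$ with probability at most $e^{-N/8}\le k^{-8}$. So with probability at least $1-k^{-6}$, all pairwise distances are at least $N/4$. In that case each pair $x,x'$ satisfies
$$
\sum_y\sqrt{P_x(y)P_{x'}(y)}=(1-a^2)^{d(x,x')/2}\le e^{-a^2N/8}=k^{-2}.
$$
Non-negative numbers satisfy $\max_ip_i\ge\sum_ip_i-\sum_{i<i'}\sqrt{p_ip_{i'}}$. Summing this over $y$ gives a value of at least $k-\binom k2k^{-2}\ge k-\frac12$.

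(b) We use the moment argument behind Arimoto's strong converse [22]. If $r>N/20$, the claimed bound exceeds $k^2\ge g(T)$. So assume $r\le N/20$, and put $\alpha=\sqrt{N/(20r)}\ge1$. By Jensen's inequality,
$$
g(T)=\mathbb E_{y\sim P_z}\max_{x\in T}\frac{P_x(y)}{P_z(y)}\le\Bigg(\sum_{x\in T}\mathbb E_{y\sim P_z}\Big(\frac{P_x(y)}{P_z(y)}\Big)^{\alpha}\Bigg)^{1/\alpha}.
$$
The ratio $P_x(y)/P_z(y)$ is a product of $d(x,z)\le r$ independent factors. Each factor equals $e^{-\beta}$ with probability $(1+a)/2$ and $e^{\beta}$ otherwise. Its $\alpha$-th moment is therefore at most $\cosh(\alpha\beta)\le e^{\alpha^2\beta^2/2}$.

Since $a\le\frac12$, we have $\beta^2\le5a^2=80\ln k/N$. Hence
$$
g(T)\le k^{2/\alpha}e^{\alpha\beta^2r/2}\le k^{2/\alpha+40\alpha r/N}=k^{4\sqrt{20r/N}}\le k^{18\sqrt{r/N}} .\qquad∎
$$

**Proof of Proposition 6.** Put $h=k^2$. Write each $A_x$ as a sum of $k$ outer products $uu^\top$, allowing $u=0$. This gives $kM$ vectors in total. Let $R$ be the map that Fact B provides for them. Its target dimension is $m=O(k^2N)=O(k^3)$. If $Z$ is a sum of at most $h$ of the outer products, comparing Gram matrices gives
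$$
\tfrac14\lambda_j(Z)\le\lambda_j(RZR^\top)\le\tfrac94\lambda_j(Z)\qquad\text{for all }j. \tag{4}
$$

Apply Theorem 4 to $H_x=RA_xR^\top$ with $K=mk^3=O(k^6)$. We obtain a set $G$ with $|G|\ge(1-k^{-3})M$ and a ball $\mathcal B$ of radius $r=O(\sqrt{N\ln k})$.

The points of $\mathcal B$ contribute at most $kM$ vectors. Apply Fact C to their images under $R$ to select $h$ of them, or take them all if there are fewer than $h$. Let $Z$ be the sum of the outer products of the selected original vectors. Then
$$
\lambda_j(H_{\mathcal B})\le(1+k^3M)\,\lambda_j(RZR^\top)\qquad\text{for }j\le h. \tag{5}
$$
Let $T\subseteq\mathcal B$ be the set of points that contribute a selected vector. Then $1\le|T|\le k^2$ and $Z\preceq A_T$. Since $\sqrt{r/N}=O((\ln k/N)^{1/4})$, Lemma 5(b) gives $g(T)\le k^\varepsilon$ for a suitable absolute constant $C$. This fixes $C$.

Now let $X\subseteq G$ with $|X|\le k$. Then $A_X$ is a sum of at most $h$ of the outer products, so $\lambda_j(A_X)=0$ for $j>h$. For $j\le h$, Theorem 4, (4) and (5) give
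$$
\lambda_j(A_X)\le4\lambda_j(H_X)\le8kK\,\lambda_j(H_{\mathcal B})\le18kK(1+k^3M)\,\lambda_j(A_T).
$$
The last factor is $O(k^{10}M)$, and $k^{10}\le e^{10N/64}\le M^{1/4}$. So the factor is at most $M^{3/2}$ when $N_0$ is large enough. ∎

**Proof of Theorem 1.** *Consistent embeddings.* Apply Proposition 6 to the matrices of the vertices, and set $Y=T\times[Q]$. Then $g(Y)\le k^\varepsilon$ and $A_Y=M^4A_T$.

Let $X$ consist of $k$ independent uniform points. With probability at least $1-k^{-2}-k^{-6}\ge1-1/k$, their vertices all lie in $G$ and satisfy the conclusion of Lemma 5(a). In that case
$$
\lambda_j(A_X)\le M^{3/2}M^{-4}\lambda_j(A_Y)=n^{-1/2}\lambda_j(A_Y).
$$

*General embeddings.* Copies of a vertex may now have unrelated matrices. We choose one typical copy of each vertex and split it into two parts.

Put $h=k^2$. By padding with zeros, assume that the dimension is at least $h$. Write $A_{(x,c)}=U_{x,c}U_{x,c}^\top$, where $U_{x,c}$ has $k$ columns. Define
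$$
\hat A_x=\sum_{c\in[Q]}A_{(x,c)},\qquad\tau=\max_{x\in\Omega}\lambda_h(\hat A_x),
$$
and let $x_0$ attain the maximum. Let $\Pi_x$ be the orthogonal projection onto $h$ leading eigenvectors of $\hat A_x$. Put $U'_{x,c}=\Pi_xU_{x,c}$ and $U''_{x,c}=U_{x,c}-U'_{x,c}$. Then
$$
\sum_cU'_{x,c}U'^{\top}_{x,c}=\Pi_x\hat A_x\Pi_x\preceq\hat A_x,\qquad\sum_cU''_{x,c}U''^{\top}_{x,c}\preceq\tau I. \tag{6}
$$
With $+$ denoting the pseudoinverse, let
$$
\ell_{x,c}=\operatorname{tr}\big(U'^{\top}_{x,c}(\Pi_x\hat A_x\Pi_x)^+U'_{x,c}\big).
$$
By (6), the columns of $U'_{x,c}$ lie in the range of $\Pi_x\hat A_x\Pi_x$, which has dimension at most $h$. Hence
$$
\sum_c\ell_{x,c}\le h,\qquad U'_{x,c}U'^{\top}_{x,c}\preceq\ell_{x,c}\hat A_x. \tag{7}
$$

Choose $c(x)\in[Q]$ independently and uniformly for each $x$, and drop the second subscript for the chosen copies. By (7),
$$
\mathbb E\sum_x\ell_x\le Mh/Q\le M^{-2}.
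$$
By (6), $\mathbb E\,U''_xU''^{\top}_x\preceq(\tau/Q)I$, and always $\|U''_y\|_F^2\le k\tau$. So by independence,
$$
\mathbb E\sum_{x\ne y}\|U''^{\top}_xU''_y\|_F^2\le M^2k\tau^2/Q\le\tau^2/M .
$$
By Markov's inequality, we can fix the choices so that
$$
\sum_x\ell_x\le3M^{-2},\qquad\sum_{x\ne y}\|U''^{\top}_xU''_y\|_F^2\le3\tau^2/M. \tag{8}
$$

Apply Proposition 6 to $A'_x=U'_xU'^{\top}_x$, obtaining $T$ and $G$. Set
$$
Y=(T\cup\{x_0\})\times[Q].
$$
Then $g(Y)\le k^\varepsilon+1\le2k^\varepsilon$. By (7), (8) and the choice of $x_0$,
$$
A'_T\preceq3M^{-2}A_Y,\qquad\tau\le\lambda_j(A_Y)\quad\text{for }j\le h. \tag{9}
$$

As in the consistent case, there is $X_0\subseteq G$ with $|X_0|=k$ and $g(X_0)\ge k-\frac12$. Put $X=\{(x,c(x)):x\in X_0\}$. Concatenate the corresponding matrices to form $U=U'+U''$, so that $A_X=UU^\top$. Proposition 6 and (9) give
$$
\sigma_j(U')^2\le M^{3/2}\lambda_j(A'_T)\le3M^{-1/2}\lambda_j(A_Y).
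$$
The diagonal blocks of $U''^{\top}U''$ have operator norm at most $\tau$, by (6). Its off-diagonal part has Frobenius norm at most $\tau\sqrt{3/M}$, by (8). Hence $\|U''\|^2\le(1+\sqrt{3/M})\,\tau$.

For $j\le h$, Weyl's inequality and (9) now give
$$
\sigma_j(U)\le\sigma_j(U')+\|U''\|\le\Big(\sqrt3\,M^{-1/4}+\big(1+\sqrt{3/M}\big)^{1/2}\Big)\sqrt{\lambda_j(A_Y)}\le\sqrt{2\lambda_j(A_Y)} .
$$
For $j>h$ we have $\lambda_j(A_X)=0$, because $U$ has $h$ columns. ∎

**Proof of Corollary 2.** Such a $\phi$ is non-decreasing and satisfies $\phi(2t)\le2\phi(t)$. So the sets from Theorem 1 satisfy $f(X)\le2f(Y)$.

Add points of $Y$ to $X$ until the resulting set $X'$ has size $|Y|$. By Fact D and monotonicity, $f(X')\le f(X)+f(Y)\le3f(Y)$. If $g\le cf\le Dg$ on both $X'$ and $Y$, then
$$
k-\tfrac12\le g(X')\le cf(X')\le3cf(Y)\le3Dg(Y)\le6Dk^\varepsilon .
$$
Thus $D\ge k^{1-\varepsilon}/7$. ∎

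**Proof of Corollary 3.** Take $T$ and $G$ from Proposition 6. As above, choose $X_0\subseteq G$ with $|X_0|=k$ and $g(X_0)\ge k-\frac12$.

Put $Y=T\times[M^2]$, so that $k\le|Y|\le Q$. Fix $x_1\in X_0$. Let $X$ contain one copy of each point of $X_0$ and $|Y|-k$ further copies of $x_1$. The claims about sizes and values then hold.

For $\ell\ge1$, consider the tail sums
$$
t_\ell(S)=\sum_{j>\ell}\lambda_j(A_S)=\min_{\dim E\le\ell}\ \sum_{i\in S}\operatorname{dist}(u_i,E)^2 .
$$
Let $E\neq\{0\}$ be a subspace attaining the minimum for $X_0$, and let $v$ be a unit vector in $E$ nearest to $u_{x_1}$. Then
$$
\|v-u_{x_1}\|^2\le2\operatorname{dist}(u_{x_1},E)^2\le2t_\ell(X_0).
$$
There is a rotation $O$ with $Ov=u_{x_1}$ and $\|O-I\|=\|v-u_{x_1}\|$. Every unit vector $u$ therefore satisfies
$$
\operatorname{dist}(u,OE)^2\le2\operatorname{dist}(u,E)^2+4t_\ell(X_0).
$$
The further copies of $x_1$ lie in $OE$. Using $OE$ as a test subspace for $X$, we obtain
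$$
t_\ell(X)\le6k\,t_\ell(X_0)\le6kM^{3/2}\,t_\ell(T)\le M^2\,t_\ell(T)=t_\ell(Y).
$$
The traces of $A_X$ and $A_Y$ both equal $|Y|$, so this is the stated majorization. The remaining claims follow because Rényi entropies and sums of concave functions are Schur-concave. ∎

## D Proofs that the Separation is Essentially Optimal

**Proof of Theorem 7.** We color the points and give each color its own standard basis vector. The rank of a set is then its number of colors. The coloring uses a standard ball-growing argument, as in [23]. We may assume $n\ge k$. Implied constants depend only on $b$.

Put $L=\lceil2b\rceil$, $\varepsilon_b=2^{-L-4}$ and $\gamma=2k^{\varepsilon_b}$. Define $\eta_0=1$ and $\eta_{t+1}=\eta_t^2/(4\gamma)$. Then $\eta_L=(4\gamma)^{1-2^L}\ge k^{-1/8}$ for large $k$. Define overlaps and neighborhoods by
$$
o(i,i')=\sum_j\min(s_{ij},s_{i'j}),\qquad\Gamma_t(i)=\{i':o(i,i')\ge\eta_t\}.
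$$
These sets contain $i$, increase with $t$, and have size at most $n\le k^{L/2}$. So each $i$ has an index $t<L$ with $|\Gamma_{t+1}(i)|\le\sqrt k\,|\Gamma_t(i)|$. Fix such a $t$, and assign $i$ to the class $(t,\ell)$, where $\ell=\lfloor\log_2|\Gamma_t(i)|\rfloor$. There are $O(\log k)$ classes.

For each class $(t,\ell)$, sample every point of $V$ independently with probability $\min(1,10\cdot2^{-\ell}\ln n)$. By Chernoff and union bounds, we can fix these samples so that, for every $i$, the sample of its class meets $\Gamma_t(i)$ and has at most $40\sqrt k\ln n$ points in $\Gamma_{t+1}(i)$. The color of $i$ is any point of that sample in $\Gamma_t(i)$.

*Sets of low value have few colors.* Let $g(Y)\le\gamma$, and let $Y'$ be the part of $Y$ in a class $(t,\ell)$. Build $Y_0\subseteq Y'$ by adding points as long as some point has marginal gain greater than $\eta_t/2$. Then
$$
|Y_0|\le2\gamma/\eta_t\le1/\eta_{t+1}\le k^{1/8}.
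$$
If $i\in Y'$ has color $i'$, then
$$
\eta_t\le o(i,i')\le\big(g(Y_0\cup\{i\})-g(Y_0)\big)+\sum_{i_0\in Y_0}o(i_0,i').
$$
The first term on the right is at most $\eta_t/2$. So some $i_0\in Y_0$ has $o(i_0,i')\ge\eta_t^2/(4\gamma)$, which means $i'\in\Gamma_{t+1}(i_0)$. Thus $Y'$ has $O(k^{5/8}\log k)$ colors, and $Y$ has $O(k^{5/8}\log^2k)$ colors.

*Sets of high value have many colors.* Let $|X|=k$ and $g(X)\ge k-\frac12$. For all $i'$ and $j$,
$$
\sum_{i\in X}\min(s_{ij},s_{i'j})\le s_{i'j}+\sum_{i\in X}s_{ij}-\max_{i\in X}s_{ij}.
$$
Summing over $j$ gives $\sum_{i\in X}o(i,i')\le\frac32$. Every point has overlap at least $k^{-1/8}$ with its color, so each color occurs at most $\frac32k^{1/8}$ times in $X$. Hence $X$ has at least $\frac23k^{7/8}$ colors. For large $k$ this exceeds the bound for $Y$. ∎

**Proof of Proposition 8.** (a) By [5], every normalized monotone submodular $g$ admits weights $c_i\ge0$ such that
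$$
\Big(\sum_{i\in S}c_i\Big)^{1/2}\le g(S)\le O(\sqrt n\log n)\Big(\sum_{i\in S}c_i\Big)^{1/2}\qquad\text{for all }S .
$$
Take the $1\times1$ matrices $A_i=(c_i)$.

(b) Take $A_i=\operatorname{diag}(s_{ij}^p)_{j\in V}$. Then $f(S)=\sum_j\big(\sum_{i\in S}s_{ij}^p\big)^{1/p}$, which lies between $g(S)$ and $n^{1/p}g(S)$.

(c) Let $\xi_j$, for $j\in V$, be independent standard exponential variables. Put $t_i=\max_js_{ij}/\xi_j$, $p=\log_2n$ and $A_i=(t_i^p)$. Then
$$
\max_{i\in S}t_i\le f(S)\le2\max_{i\in S}t_i .
$$
If $g(S)=0$, then $f(S)=0$ and the claim holds. Otherwise, $1/\max_{i\in S}t_i$ is a minimum of independent exponential variables whose rates sum to $g(S)$. So $\max_{i\in S}t_i$ has the law of $g(S)/\xi$, where $\xi$ is standard exponential. Finally,
$$
\Pr[1/D\le\xi\le D]\ge1-1/D-e^{-D}\ge1-2/D.\qquad∎
$$

## E Limitations

Our results are worst-case and asymptotic. We have not optimized the constants, and the resulting exponent of $n$ is small, so we claim no numerical gap at the size of current benchmarks.

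The dataset in Theorem 1 contains many repeated points. They can be made distinct by an arbitrarily small perturbation, since the theorem allows copies to have unrelated matrices. For general $\phi$, however, our proof does need such clusters of near-duplicates.

Finally, we study appraisal, meaning the values and ranks assigned to subsets. The results do not rule out a spectral objective whose maximizer is a good training set, or one that predicts test accuracy well on a particular data distribution.
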